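# Computational limits of nonparametric Bayes forecasting for dynamic relational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durante and Dunson (2013) model a time-varying network through inner products of Gaussian process coordinates, and forecast it by Gibbs sampling. We show that this forecast cannot be computed efficiently in general. Take their prior with any fixed truncation level and hyperparameters, and complete, equally spaced observations on a fixed interval. Unless NP = RP, no randomized polynomial-time algorithm approximates the one-step-ahead predictive probabilities to mean absolute error $1/2-\eta$, for any $\eta>0$. The bound is sharp, since guessing $1/2$ has error at most $1/2$. It holds for data drawn from the model with one latent dimension and smooth trajectories. Without any complexity assumption, we also construct starting distributions from which the Gibbs forecast has error $1/2-o(1)$ for exponentially many updates. The examples are worst-case, have many more nodes than time points, and use the squared exponential kernel without a nugget.

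## 1 Introduction

A main reason for modeling a sequence of networks is to predict the next one. Durante and Dunson (2013) assign each node a latent trajectory with a Gaussian process prior, and learn the scales of the latent coordinates through the shrinkage prior of Bhattacharya and Dunson (2011). They establish large support, and derive a Gibbs sampler from the augmentation of Polson et al. (2013). The sampler targets the exact posterior and mixes well in their examples. We ask whether this evidence can be strengthened to a polynomial-time guarantee, for their sampler or any other algorithm.

Later theory for dynamic latent space models gives error bounds at the observed times for variational and generalized posteriors with random walk or spline priors (Zhao et al., 2024; Loyal, 2024, 2025). Forecasting involves an additional step, because each snapshot determines its coordinates only up to an orthogonal transformation. Spectral methods handle this by Procrustes alignment (Sanna Passino et al., 2021). A Bayesian analysis leaves the alignment to the prior.

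For logistic regression, the Pólya-Gamma sampler is uniformly ergodic (Choi and Hobert, 2013) and has polynomial mixing bounds (Lee and Zhang, 2024), although imbalanced data slow it by a polynomial factor (Johndrow et al., 2019). Bandeira et al. (2022) prove exponential lower bounds under Gaussian process priors in specially constructed regression models. Their bounds concern local chains with unfavorable starting points, and leave other algorithms open.

Lower bounds against all efficient algorithms are known for belief networks (Dagum and Luby, 1993), topic models (Sontag and Roy, 2011) and diffusion priors (Gupta et al., 2024). There the hard instance is built into the model or the prior. Closest to our mechanism is the NP-hardness of recovering lost signs in real phase retrieval (Fickus et al., 2014). We know of no earlier hardness result for the posterior of a dynamic latent space model.

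We keep the prior fixed and encode the instance only in the distribution of the data. The likelihood does not change when all coordinates at one time change sign. The prior strongly favors signs that make the trajectories smoother, and the forecast reveals those signs. We design networks whose favored signs solve a given system of equations. The main difficulty is to show that the posterior cannot avoid this problem by using spare dimensions, the baseline process or outlying nodes.

Section 2 constructs the networks and describes their posterior. Section 3 derives the computational lower bounds, and Section 4 discusses their scope. The longest proof is in the Appendix.

## 2 Dynamic Latent Space Model and Hard Examples

### 2.1 Notation and Motivation

A network on $V$ nodes is observed at the times $t/N$, which we label by $t=0,\dots,N$. Independently for $i>j$ and each $t$,
$$y_{ij,t}\sim\mathrm{Bern}\{\pi_{ij}(t)\},\qquad \operatorname{logit}\pi_{ij}(t)=s_{ij}(t)=\mu(t)+x_i(t)'x_j(t),$$
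with $x_i(t)\in\mathbb R^H$. We define $s_{ii}(t)$ by the same formula.

The prior $\Pi$ is that of Durante and Dunson. Given $\tau$, the $x_{ih}$ are independent centered Gaussian processes with covariance $\tau_h^{-1}q^{(t-t')^2}$, where $q=e^{-\kappa/N^2}$. The precisions are $\tau_h=\vartheta_1\cdots\vartheta_h$, with independent $\vartheta_1\sim\mathrm{Ga}(a_1,1)$ and $\vartheta_h\sim\mathrm{Ga}(a_2,1)$ for $h\ge2$. The baseline $\mu$ is an independent centered Gaussian process with covariance $e^{-\kappa_\mu(t-t')^2/N^2}$.

The forecast and the error of an approximation to it are
$$\hat\pi=E\{\pi(N+1)\mid Y\},\qquad d(p,p')=\binom V2^{-1}\sum_{i>j}|p_{ij}-p'_{ij}|.$$
Let $\mathcal F_r$ be the class of data distributions with $\operatorname{logit}\pi^*_{ij}(t)=z_i(t)z_j(t)$, where $z_i(t)=Z_i(t/N)$ and the derivatives of orders $0,\dots,r$ of each $Z_i:\mathbb R\to\mathbb R$ are bounded by one.

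Throughout, the integers $H\ge1$ and $r\ge0$ and the positive numbers $a_1,a_2,\kappa_\mu,\kappa$ are fixed, with $\kappa$ rational. Positive constants $c,C$ depend only on them. Inequalities are asserted for sufficiently large $N$.

### 2.2 Innovations of the prior

Put $Q=q^2$ and
$$v_n=\prod_{l=1}^n(1-Q^l),\qquad w_{n,t}=(-q)^{n-t}\frac{v_n}{v_tv_{n-t}},\qquad e_n(x)=\sum_{t=0}^nw_{n,t}x(t).$$
The following is the classical orthogonality of the Rogers–Szegő polynomials (Szegő, 1926).

**Lemma 1.** *If $x$ is a centered Gaussian process with covariance $\tau^{-1}q^{(t-t')^2}$, the $e_n(x)$ are independent $\mathrm N(0,v_n/\tau)$ variables.*

**Proof.** The $Q$-binomial theorem gives
$$\operatorname{cov}\{e_n(x),x(n-u)\}=\tau^{-1}q^{u^2}\prod_{l=1}^n(1-Q^{l-u}).$$
This vanishes for $1\le u\le n$ and equals $v_n/\tau$ for $u=0$. Since $w_{n,n}=1$, the claim follows. ∎

Thus $x(0),\dots,x(N)$ have joint density
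$$e^{-\tau\mathcal E(x)/2}\prod_{n=0}^N\Big(\frac{\tau}{2\pi v_n}\Big)^{1/2},\qquad \mathcal E(x)=\sum_{n=0}^N\frac{e_n(x)^2}{v_n}.$$
Write $w_t=w_{N,t}$. Given these values, $x(N+1)$ has variance $v_{N+1}/\tau$ and mean
$$\bar x=-\sum_{t=0}^Nw_{N+1,t}x(t)=\sum_{t=0}^N\psi(t)w_tx(t),\qquad \psi(t)=\frac{q(1-Q^{N+1})}{1-Q^{N+1-t}}.$$

The ratio $v_n/(v_tv_{n-t})$ is a polynomial in $Q$ of degree $t(n-t)$, with nonnegative coefficients summing to $\binom nt$. This gives the first two of the bounds
$$|w_{n,t}|\le\binom nt,\qquad |w_t|\ge e^{-\kappa}\binom Nt,\qquad 1-Q^l\ge\frac{\kappa l}{N^2}\quad(1\le l\le N+1).\tag{1}$$

### 2.3 Networks that encode sign equations

A *sign system* of size $m$ has unknowns $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ and at most $m$ equations. Each equation sets a signed sum of four distinct unknowns to zero. The first $L$ unknowns, where $1\le L\le m$, are called outputs. Set
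$$k=20,\quad \ell=2km,\quad N=\ell^{24k},\quad V=N^{20(r+k)},\quad \gamma=N^{-r-1},\quad t_0=N/2.\tag{2}$$
Both $N$ and $V$ are polynomial in $m$.

Divide the window $\mathcal W=\{t_0-N^{3/4},\dots,t_0+N^{3/4}-1\}$ into blocks of $2k$ consecutive times. Let $B_1,\dots,B_m$ be the consecutive blocks starting at $t_0$. Let $\lambda_a$ be the Lagrange weights on the first $k$ times of $B_a$ for which
$$\sum_t\lambda_a(t)f(t)=f(t_0)$$
for all polynomials $f$ of degree less than $k$. The nodes of interpolation are consecutive integers, so these weights are integers, bounded in absolute value by $\ell^{k-1}$.

Each node of the network has a *type*, which is a sequence $b$ of one of four kinds.

- The **null type** has $b=0$.
- The **spike type** has $b(t_0)=N^{-2k}$ and is zero elsewhere.
- For each $\{s,\dots,s+k\}$ contained in a block, a **difference type** has $b(s+l)=(-1)^l\binom kl$ for $0\le l\le k$, and is zero elsewhere.
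- For each equation $\sum_aA_a\sigma_a=0$, an **equation type** has $b=\sum_aA_a\lambda_a$.

Every type is supported in an interval of length at most $\ell$, and both $\|b\|_1$ and $\ell^k$ are at most $N^{1/8}$.

For $a\le L$, the first difference type of $B_a$ is called a *probe*. Give $V/N$ nodes to every other type. Divide the remaining nodes into equal groups $\mathcal P_1,\dots,\mathcal P_L$, one for each probe, adding the fewer than $L$ left over to the null type. At most $2VN^{-1/4}$ nodes are not probes.

Null nodes have $z_i=0$. A node of type $b\ne0$, whose support starts at $t_b$, has
$$z_i(t)=\gamma\binom N{t_b}\frac{b(t)}{w_t}.$$
Consecutive binomial coefficients in $\mathcal W$ have ratio $1+O(N^{-1/4})$. Hence (1) gives
$$\gamma|b(t)|/2\le|z_i(t)|\le C\gamma|b(t)|.\tag{3}$$
Interpolate these values by disjoint smooth bumps of width $1/N$. The derivatives up to order $r$ are $O(N^{r+1/8}\gamma)=o(1)$, so the resulting data distribution belongs to $\mathcal F_r$. Its definition does not require a solution of the system.

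For a sign vector $\sigma$, let $\varepsilon^\sigma_t=\sigma_a$ on $B_a$, and $\varepsilon^\sigma_t=1$ outside $B_1\cup\dots\cup B_m$.

**Lemma 2.**

*(i) If $\sigma$ is a solution and $b$ is a difference or equation type, then $\sum_t\varepsilon^\sigma_tb(t)f(t)=0$ for every polynomial $f$ of degree less than $k$.*

*(ii) Suppose signs $\varepsilon_t$ on $B_1\cup\dots\cup B_m$ satisfy $\sum_t\varepsilon_tb(t)=0$ for all difference and equation types supported there. Then they agree with $\varepsilon^\sigma$ for a solution $\sigma$.*

**Proof.** In (i), the sum is a $k$th difference of $\pm f$, or equals $f(t_0)\sum_aA_a\sigma_a$.

In (ii), the difference types force $\varepsilon$ to be a polynomial of degree less than $k$ on each $B_a$. Its square equals one at $2k$ points, so it is a constant $\sigma_a$. The equation types then give $\sum_aA_a\sigma_a=0$. ∎

The next lemma shows that a solution makes $\mathcal E$ small and is visible in the forecast. Define
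$$U=\gamma^24^N/v_N,\qquad \tau_0=N^{3k-2}/U,\qquad \Lambda=\gamma2^NN^{-k-1}.$$
We will use repeatedly that $\binom Nt\ge c2^N/\sqrt N$ on $B_1\cup\dots\cup B_m$.

**Lemma 3.** *Let $\sigma$ be a solution and $\zeta_i(t)=\varepsilon^\sigma_tz_i(t)$. Then $\mathcal E(\zeta_i)\le1/\tau_0$ for every node, and $\sigma_a\bar\zeta_i\ge\Lambda$ for $i\in\mathcal P_a$.*

**Proof.** For a node of type $b\neq0$, the formula for $w_{n,t}$ gives
$$e_n(\zeta_i)\sqrt{\frac{v_N}{v_n}}=\gamma\binom N{t_b}\sum_t\varepsilon^\sigma_tb(t)\phi_n(t),\qquad \phi_n(u)=(-q)^{n-N}\prod_{l=n+1}^N\frac{1-Q^{l-u}}{\sqrt{1-Q^l}}.$$
Here $\phi_n(t)=0$ for integers $n<t\le N$, as required.

On the complex disc $|u|\le N^{3/2}/(16\sqrt\kappa)$ we have $|1-Q^{l-u}|\le\frac12\sqrt{\kappa/N}$. By (1), the $l$th factor has modulus at most $\frac12\sqrt{N/l}$. Since $N!/n!\ge(N/e)^{N-n}$, it follows that $|\phi_n|\le2$ on this disc. Cauchy's estimate gives $|\phi_n^{(k)}|\le CN^{-3k/2}$ on $[0,N]$.

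For difference and equation types, Lemma 2(i) and Taylor's theorem bound the sum over $t$ by $C\|b\|_1\ell^kN^{-3k/2}\le CN^{1/4-3k/2}$. For the spike type the sum is at most $2N^{-2k}$ in absolute value. Therefore
$$\mathcal E(\zeta_i)\le C(N+1)N^{1/2-3k}U\le1/\tau_0.$$

For a probe starting at $s$, expanding $\psi$ as a geometric series gives
$$\sigma_a\bar\zeta_i=\gamma\binom Ns q(1-Q^{N+1})\sum_{j\ge0}Q^{j(N+1-s)}(Q^{-j}-1)^k.$$
All terms are nonnegative, and those with $N\le j\le2N$ are at least $e^{-4\kappa}(2\kappa/N)^k$. By (1), the expression is at least $c\gamma2^NN^{-k-1/2}\ge\Lambda$. ∎

### 2.4 Posterior behavior

The *pattern* of a solution $\sigma$ is the binary matrix $\Gamma^\sigma$ with entry $1\{\sigma_a=\sigma_b\}$ on $\mathcal P_a\times\mathcal P_b$, and zero on pairs involving other nodes. Let $\theta=(\tau,\mu,X)$ collect the parameters at times $0,\dots,N+1$.

Theorem 4 says that the posterior lives on separated regions, one for each pattern. Its proof is in the Appendix.

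**Theorem 4.** *Consider a solvable sign system of sufficiently large size, and data from the network above. There are disjoint parameter sets $\mathcal G_\Gamma$, indexed by the distinct patterns of its solutions and with union $\mathcal G$, such that:*

*(a) points in different sets differ in the trajectories of more than one node.*

*Moreover, with probability at least $1-e^{-V}$ over the data, every pattern $\Gamma$ satisfies:*

*(b) $\Pi(\mathcal G^c\mid Y)\le e^{-2VN}\,\Pi(\mathcal G_\Gamma\mid Y)$;*

*(c) $E\{d(\pi(N+1),\Gamma)\mid Y,\ \theta\in\mathcal G_\Gamma\}\le N^{-1/5}$.*

**Corollary 5.** *If in addition all solutions have the same pattern $\Gamma$, then with probability at least $1-e^{-V}$,*
$$d(\hat\pi,\Gamma)=E\{d(\pi(N+1),\Gamma)\mid Y\}\le2N^{-1/5}.$$

**Proof.** The equality holds because $\Gamma$ is binary. The inequality follows from (b) and (c). ∎

## 3 Posterior computation

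### 3.1 Arbitrary algorithms

**Theorem 6.** *Fix the prior and design of Section 2.1, an integer $r\ge0$ and $\eta>0$. Suppose a randomized algorithm, running in time polynomial in $V$ and $N$, maps $Y$ to a matrix $\tilde\pi$ such that*
$$\Pr\{d(\tilde\pi,\hat\pi)\le1/2-\eta\}\ge\eta$$
*for all $V,N$ and all data distributions in $\mathcal F_r$. The probability is over the data and the algorithm. Then NP = RP.*

The matrix with all entries $1/2$ is always within $1/2$ of $\hat\pi$, so the threshold is exact. The proof encodes a witness by a list-decodable code, an idea used by Kumar and Sivakumar (1999).

**Proof.** We may truncate the entries of $\tilde\pi$ to $[0,1]$. The data of Section 2.3 can be simulated in polynomial time with exponentially small total variation error. By Corollary 5, after halving $\eta$ we have
$$\Pr\{d(\tilde\pi,\Gamma)\le1/2-\eta\}\ge\eta\tag{4}$$
for simulated data from every sufficiently large system with exactly one pattern $\Gamma$.

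Valiant and Vazirani (1986) showed that NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Let $\Phi$ be such a formula, with satisfying assignment $u^*\in\{0,1\}^n$. Fix a power of two $L\ge4\eta^{-3}$ and orthogonal vectors $\chi_1,\dots,\chi_L\in\{\pm1\}^L$.

We maintain a list of at most $L/2$ strings of equal length, one of which is a prefix of $u^*$. Initially it holds the empty string. In each round, extend every string by one bit in both ways, obtaining at most $L$ strings $u_1,u_2,\dots$. Let $u_{j^*}$ be the one that is a prefix of $u^*$.

Consider the following condition on an assignment $u$ and $L$ output bits: $u$ satisfies $\Phi$, it begins with some $u_j$, and the outputs spell $\chi_j$. With auxiliary variables, this is a 3-CNF formula of polynomial size.

To turn it into a sign system, add an unknown $\sigma_\top$, call a variable true when its sign equals $\sigma_\top$, and represent negation by a minus sign. The relation $R(x,y,z)$, that exactly one of three literals is true, becomes
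$$\sigma_x+\sigma_y+\sigma_z+\sigma_\top=0.$$
As in the standard reduction to one-in-three satisfiability (see Schaefer, 1978), replace each clause $x\vee y\vee z$ by
$$R(\neg x,a,b),\qquad R(b,y,c),\qquad R(c,e,\neg z),$$
with new variables $a,b,c,e$. Add unused unknowns until $m$ exceeds $n$, the number of equations and a large constant. The system is solvable, and every solution has outputs $\pm\chi_{j^*}$. It therefore has exactly one pattern.

Simulate its data and run the algorithm. Let $M_{ab}$ be the average of $2\tilde\pi-1$ over pairs of distinct nodes in $\mathcal P_a\times\mathcal P_b$, and put $T_j=L^{-2}\chi_j'M\chi_j$. Then
$$T_{j^*}=1-2d(\tilde\pi,\Gamma)+O(N^{-1/4}).$$
By (4), $T_{j^*}\ge\eta$ with probability at least $\eta$. The matrices $\chi_j\chi_j'/L$ are orthonormal and $|M_{ab}|\le1$, so $\sum_jT_j^2\le1$. Thus at most $\eta^{-2}$ indices have $T_j\ge\eta$.

Repeat the experiment $m$ times independently, and keep the strings with $T_j\ge\eta$ in at least a fraction $\eta/2$ of the runs. At most $2\eta^{-3}\le L/2$ strings remain. By Hoeffding's inequality, $u_{j^*}$ is lost with probability at most $e^{-\eta^2m/2}$.

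After $n$ rounds the list contains $u^*$ with probability at least $1/2$, and we find it by evaluating $\Phi$. ∎

**Corollary 7.** *In the same setting, suppose a randomized polynomial-time algorithm samples within total variation distance $1-\eta$ of the posterior predictive distribution of $Y_{N+1}$, on a set of data having probability at least $\eta$ under each member of $\mathcal F_r$. Then NP = RP.*

**Proof.** For a system with one pattern $\Gamma$, Corollary 5 shows that an exact predictive draw is within $1/4$ of $\Gamma$ with probability $1-o(1)$. The algorithm's draw is therefore within $1/4$ of $\Gamma$ with probability at least $\eta^2-o(1)$. This gives (4) with a smaller constant, which is all that the preceding proof uses. ∎

### 3.2 The Gibbs sampler

Call a Markov chain *nodewise* if each elementary update preserves the posterior and changes the trajectory of at most one node. The state may include auxiliary variables. Updates of $\mu$, $\tau$ and the auxiliary variables are otherwise unrestricted. The sampler of Durante and Dunson, run with exact full conditionals and with $Y_{N+1}$ treated as missing, is nodewise.

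**Theorem 8.** *For each sufficiently large $m$, with $N,V$ as in (2), there is a data distribution in $\mathcal F_r$ for which the following holds with probability at least $1-e^{-V}$. Every nodewise chain has a starting distribution such that*
$$E\{d(\tilde\pi,\hat\pi)\mid Y\}\ge\frac12-\frac1m,$$
*where $\tilde\pi$ is the average of the draws of $\pi(N+1)$ over any fixed nonempty subset of the first $e^{VN}$ updates.*

**Proof.** Take the system with no equations and $L=m$. For uniformly random $\sigma$ and nodes $i,j$ in different probe groups, $|\hat\pi_{ij}-\Gamma^\sigma_{ij}|$ has mean $1/2$. Hence some pattern satisfies
$$d(\hat\pi,\Gamma)\ge\frac12-\frac1{2m}-2N^{-1/4}.$$

We apply the usual bottleneck argument (see Bandeira et al., 2022). Start from the posterior conditioned on $\mathcal G_\Gamma$. After any number of updates, the law of the chain has density at most $1/\Pi(\mathcal G_\Gamma\mid Y)$ with respect to the posterior.

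By Theorem 4(b), the chain visits $\mathcal G^c$ within $e^{VN}$ updates with probability at most $e^{-VN}$. By (a), it cannot otherwise leave $\mathcal G_\Gamma$. The density bound and (c) then show that each draw has expected distance at most $N^{-1/5}+e^{-VN}$ from $\Gamma$. The same holds for $\tilde\pi$, and the triangle inequality completes the proof. ∎

## 4 Discussion

Unless NP = RP, the posterior forecast under this prior has no nontrivial polynomial-time guarantee in mean absolute error that is uniform over smooth rank-one truths. Theorem 8 uses an unfavorable start, but Theorem 6 also covers spectral initialization, tempering and variational approximations.

The examples have a statistical consequence as well. Their true edge probabilities at time $N+1$ all equal $1/2$, whereas in Corollary 5 almost all exact forecasts are close to zero or one. Our results concern computing the posterior forecast, and do not say that the true network is hard to predict.

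The exponents in (2) are very large, and the results make no claim about the small data sets analyzed by Durante and Dunson or about truths drawn from the prior. The proof uses a fixed truncation level and the ill-conditioning of the squared exponential kernel on a fine grid. We leave open whether hardness persists with a nugget, a Markov kernel or no truncation.

## Appendix

**Proof of Theorem 4.** Let $\mathcal R(\theta)$ be the likelihood ratio against the true distribution. There are at most $NV^2$ observations. Put
$$p_0=\prod_{n=0}^N V^{-1/4}\sqrt{\tau_0/v_n},\qquad Z_0=(p_0N^{-N})^V,\qquad \delta=N^{5/2}V^{-1/4}.$$
By (1), $v_N\ge\{\kappa/(eN)\}^N$, so $e^{-N\log N-CN}\le\tau_0\le1$. Together with $v_n\le1$ and (2), this gives
$$p_0N^{-3N}\ge e^{-N^2\log N},\qquad \delta\le\gamma N^{-4k},\qquad 20N\delta/\gamma\le V^{-1/5}.\tag{5}$$

Steps 1–4 construct a set $\mathcal G$ that carries the posterior. They use the standard methods of bracketing (Wong and Shen, 1995) and comparison of prior masses (see Castillo, 2008). Steps 5–7 show that every point of $\mathcal G$ encodes a solution, and Step 8 reads off the forecast.

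**Step 1: Each solution contributes at least $Z_0$ to the marginal likelihood ratio.**

Fix a solution $\sigma$, with $\zeta_i$ as in Lemma 3. Let $\mathcal N_\sigma$ be the set on which, for all $i$ and $t\le N$:

- $\tau_H\in[\tau_0,2\tau_0]$, and $\tau_h\ge V$ for $h<H$;
- $|\mu(t)|\le V^{-1/2}$, and $|x_{ih}(t)|\le V^{-1/4}$ for $h<H$;
- $|x_{iH}(t)-\zeta_i(t)|$ is at most $V^{-1/2}$ on $\mathcal W$ and at most $V^{-1/4}$ elsewhere.

The first condition has prior probability at least $e^{-3V}$. Indeed, for $H\ge2$, restrict $\vartheta_1$ to $[V,2V]$ and $\vartheta_2,\dots,\vartheta_{H-1}$ to $[1,2]$. Then $\vartheta_H$ must lie in an interval $[u,2u]$ with $e^{-CN\log N}\le u\le1$, which has probability at least $e^{-CN\log N}$ after enlarging $C$. For $H=1$ only this last estimate is needed.

Given the first condition, the second has probability at least $e^{-V}$. For the coordinates this follows from a union bound. For $\mu$, use Šidák's (1967) inequality: a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities.

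By (1), $\mathcal E(x)\le(N+1)U\gamma^{-2}\max_t|x(t)|^2$ for every $x$. Under the third condition, therefore, $\mathcal E(x_{iH}-\zeta_i)\le1/\tau_0$. Lemma 3 then gives $\tau_H\mathcal E(x_{iH})\le8$. Multiplying the minimum density by the volume of the box, each node satisfies the third condition with probability at least
$$e^{-4}(2/\pi)^{(N+1)/2}V^{-|\mathcal W|/4}p_0\ge e^{-N}p_0.$$
Thus $\Pi(\mathcal N_\sigma)\ge(e^{-2N}p_0)^V$.

On $\mathcal N_\sigma$, every error $\Delta=s_{ij}(t)-z_i(t)z_j(t)$ satisfies $|\Delta|\le(H+3)V^{-1/2}$. Here we use that $z$ vanishes outside $\mathcal W$. Also,
$$\log\mathcal R\ge\sum(y-\pi^*)\Delta-\tfrac18\sum\Delta^2.$$
Average this over the prior conditioned on $\mathcal N_\sigma$. By Hoeffding's inequality, the averaged first sum exceeds $-VN$ except with probability $e^{-cVN}$. Jensen's inequality and a union bound give, with probability at least $1-2^me^{-cVN}$,
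$$\int_{\mathcal N_\sigma}\mathcal R\,d\Pi\ge(e^{-CN}p_0)^V\ge Z_0\quad\text{for every solution }\sigma.\tag{6}$$

**Step 2: The posterior fits the observed networks on average.**

Let
$$\mathcal A_1=\Big\{\sum_{t\le N}\sum_{i>j}\{\pi_{ij}(t)-\pi^*_{ij}(t)\}^2>VN^3\Big\}.$$
We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): $M\ge n$ polynomials of degree at most two in $n$ real variables have at most $(16eM/n)^n$ sign patterns in $\{-,0,+\}^M$.

Apply it at each time to the polynomials $s_{ij}(t)-\operatorname{logit}(l/V)$, $0<l<V$, in $VH+1$ variables. This divides the parameter space into at most $e^{CVN\log V}$ cells, on each of which every $\pi_{ij}(t)$, $t\le N$, varies by at most $1/V$.

In each cell meeting $\mathcal A_1$, choose a point of $\mathcal A_1$. For one observation, let $f^\circ$ and $f^*$ be its probability mass functions under that point and under the truth. Throughout the cell the mass function is at most $f^\circ+1/V$, and
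$$\sum_{y=0}^1\sqrt{f^*(y)\{f^\circ(y)+1/V\}}\le1+\frac1V-\frac{(\pi^\circ-\pi^*)^2}8.$$
To see this, write $2\sqrt{ab}=a+b-(\sqrt a-\sqrt b)^2$ and keep the square for a value of $y$ with $f^\circ(y)\ge f^*(y)$.

Multiplying over observations and summing over cells gives $E\sup_{\mathcal A_1}\mathcal R^{1/2}\le e^{-VN^3/9}$. Hence, with probability at least $1-e^{-VN}$,
$$\sup_{\mathcal A_1}\mathcal R\le e^{-VN^3/5}.\tag{7}$$

**Step 3: After removing few nodes, the fit is uniform and includes the diagonal.**

We first prove a matrix fact. Let $A$ be a symmetric $V\times V$ matrix of rank at most $\rho$, and let $n$ be a positive integer. Suppose at most a fraction $1/(3n^2)$ of its entries exceed $\beta$ in absolute value. Then all entries are at most $\rho^2\beta$ in absolute value on a principal submatrix that omits at most $4\rho V/n$ indices.

Say that a list of rows *covers* a row if that row is a combination of at most $\rho$ of them with coefficients in $[-1,1]$. Among any $n+1$ rows, a basis of maximal volume covers the others, by Cramer's rule. By exchangeability, $n$ independent uniform rows fail to cover another independent uniform row with probability at most $\rho/(n+1)$.

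Draw two independent lists $I,I'$ of $n$ rows. With probability at least $1/2$, all but $4\rho V/n$ rows are covered by each of the two lists. With probability at least $2/3$, all entries in $I\times I'$ are at most $\beta$ in absolute value. Choose lists with both properties. For covered $i,j$, expand row $i$ using $I$ and column $j$ using $I'$. This gives $|A_{ij}|\le\rho^2\beta$ and proves the fact.

Now take $\theta\notin\mathcal A_1$ and $A_{ij}=s_{ij}(t)-z_i(t)z_j(t)$, which has rank at most $\rho=H+2$. If $\beta\le1$ and $|A_{ij}|>\beta$, then $|\pi_{ij}(t)-\pi^*_{ij}(t)|\ge\beta/10$. Counting the diagonal as well, the fraction of such entries is at most $201N^3/(V\beta^2)$.

Apply the fact at every time, with $n=4\rho(N+1)N^2$ and $\beta^2=603n^2N^3/V$. We obtain a set $G$ omitting at most $V/N^2$ nodes such that
$$|s_{ij}(t)-z_i(t)z_j(t)|\le\delta^2\qquad(i,j\in G,\ 0\le t\le N).\tag{8}$$
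The set $G$ omits at most a fraction $1/N$ of each type. For coefficients $\alpha_i$ on $G$ that sum to zero, the baseline cancels from $\sum_{i,j}\alpha_i\alpha_js_{ij}(t)$. Hence
$$\Big|\ \big\|\textstyle\sum_i\alpha_ix_i(t)\big\|-\big|\sum_i\alpha_iz_i(t)\big|\ \Big|\le\delta\sum_i|\alpha_i|.\tag{9}$$

**Step 4: Small precisions are too costly.**

Define
$$p(u)=\prod_{n=0}^N\min\{1,\ N^3V^{-1/4}\sqrt{u/v_n}\}.$$
By Lemma 1 and successive conditioning, a coordinate with precision $u$ stays within $2\delta$ of any prescribed sequence with probability at most $p(u)$.

By (9), nodes of the same type in $G$ stay within $2\delta$ of each other. Fix $G$ and condition on one node of each type in it. At least $V(1-2/N^2)$ nodes of $G$ remain, and they are independent given $\tau$. A union bound over $G$ gives
$$\Pi(\mathcal A_1^c\mid\tau)\le2^V\Big\{\prod_hp(\tau_h)\Big\}^{V(1-2/N^2)}.$$
Let $\mathcal A_2=\{\prod_hp(\tau_h)\le p_0N^{-3N}\}\setminus\mathcal A_1$. By (5),
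$$\Pi(\mathcal A_2)\le(2N^2p_0N^{-3N})^V\le N^{-NV}Z_0.$$

Let $\mathcal A_3$ be the event that $\max_{t\le N+1}|\mu(t)|>V$, or that $\tau_h\sum_i\mathcal E(x_{ih})>VN^3$ for some $h$. Each of the latter variables is chi-squared with $V(N+1)$ degrees of freedom, so $\Pi(\mathcal A_3)\le e^{-VN^3/5}$.

Set $\mathcal G=(\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3)^c$. For any parameter set $\mathcal A$, the expectation of $\int_{\mathcal A}\mathcal R\,d\Pi$ is $\Pi(\mathcal A)$. Markov's inequality, (5) and (7) show that, with probability at least $1-e^{-V}$, both (6) and
$$\int_{\mathcal G^c}\mathcal R\,d\Pi\le e^{-3VN}Z_0\tag{10}$$
hold.

**Step 5: All coordinates but one are very smooth.**

Fix $\theta\in\mathcal G$ and a set $G$ satisfying (8). We have $p\le1$ and
$$\prod_hp(\tau_h)>p_0N^{-3N},\qquad p(u)\le N^{3(N+1)}(u/\tau_0)^{(N+1)/2}p_0.\tag{11}$$
It follows that
$$\tau_h\ge N^{-12}\tau_0=N^{3k-14}/U\quad\text{for every }h.\tag{12}$$

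Take a spike node $i$ and a null node $o$ in $G$. By (9),
$$\|e_N(x_i-x_o)\|\ge\gamma N^{-2k}\binom N{t_0}-2\delta2^N\ge\gamma2^NN^{-2k-1}.$$
There are at least $V/(2N)$ disjoint such pairs, so $\sum_{i,h}\mathcal E(x_{ih})\ge VUN^{-4k-3}/4$. Since $\theta\notin\mathcal A_3$, some coordinate $h_*$ has $\tau_{h_*}\le N^C\tau_0$. By (11), $p(\tau_h)\ge N^{-CN}$ for every $h\ne h_*$.

Put $J=N^{2/3}$. By (1), $v_n\ge N^{-3n}$. If $\tau_h\le e^{-J}$, each factor of $p(\tau_h)$ with $n\le J/(6\log N)$ is at most $e^{-J/4}$. Then
$$p(\tau_h)\le e^{-N^{4/3}/(24\log N)}<N^{-CN}.$$
Consequently, again using $\theta\notin\mathcal A_3$,
$$\tau_h>e^{-J},\qquad \mathcal E(x_{ih})\le e^{2J}\qquad(h\ne h_*).\tag{13}$$

For $h\ne h_*$, extend $x_{ih}(0),\dots,x_{ih}(N)$ to real $t$ by the Gaussian conditional mean. The $j$th derivative of the process with unit variance has variance $(2\kappa/N^2)^j(2j-1)!!$. By Cauchy–Schwarz and (13), the $j$th derivative of the extension is bounded by $e^J\omega^j$ for $0\le j\le2J$, where $\omega=2\sqrt{\kappa J}/N$. In particular, $|\bar x_{ih}|\le e^J$.

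Let $F$ be a signed sum of at most $2H$ terms, each of which is one such function or a product of two. By Leibniz's rule, its difference of order $2J$ and step $k+1$ has absolute value at most
$$2H\{2e(k+1)\omega\}^{2J}\le\delta^2.$$
The central coefficient of this difference is the largest, and $2J\le N$. Solving for the central term gives
$$|F(t)|\le N\max_{1\le|l|\le J}|F(t+(k+1)l)|+\delta^2\qquad(t\in\mathcal W).\tag{14}$$
All times in this inequality lie in $\{0,\dots,N\}$.

**Step 6: The remaining coordinate recovers the truth up to signs.**

Write $\xi_i=x_{ih_*}$ and fix a null node $o\in G$. For $t\in\mathcal W$, choose $i\in G$ of a difference type whose support contains $t$, and put $D=x_i-x_o$.

The sequence $z_i$ vanishes at the times $t+(k+1)l$ with $l\ne0$. By (9), $\|D\|\le2\delta$ at those times. Thus (14) gives $|D_h(t)|\le3N\delta$ for $h\ne h_*$. Applying (9) at $t$, we find a sign $\varepsilon_t$ with
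$$|D_{h_*}(t)-\varepsilon_tz_i(t)|\le N^2\delta.$$
By (3) and (5), $|D_{h_*}(t)|\ge\gamma/4$.

For any $j\in G$, put $\alpha=z_j(t)/z_i(t)$, so that $|\alpha|\le CN^{1/8}$. Applying (9) to $x_j-x_o-\alpha(x_i-x_o)$ yields
$$|\xi_j(t)-\xi_o(t)-\varepsilon_tz_j(t)|\le N^3\delta.\tag{15}$$

It remains to control the common shift $\xi_o$. By (8), $|x_o'D|=|s_{oi}-s_{oo}|\le2\delta^2$ at every observed time. Apply (14) to $F=\sum_{h\ne h_*}x_{oh}D_h$. With $M_t=\max_{|s-t|\le(k+1)J}|\xi_o(s)|$, we get
$$\frac\gamma4|\xi_o(t)|\le N(2\delta M_t+2\delta^2)+3\delta^2.$$
By (5), therefore,
$$|\xi_o(t)|\le V^{-1/5}(M_t+\delta)\qquad(t\in\mathcal W).$$

The diagonal case of (8) and $|\mu|\le V$ give $|\xi_j(t)|\le2\sqrt V$ for all $j\in G$ and $t\le N$. Since $J=o(N^{3/4})$, we may iterate the last display four times when $|t-t_0|\le N^{3/4}/2$. The result is
$$|\xi_o(t)|\le2V^{-3/10}+2V^{-1/5}\delta\le\delta.$$
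With (15), this proves
$$|\xi_j(t)-\varepsilon_tz_j(t)|\le2N^3\delta\qquad(j\in G,\ |t-t_0|\le N^{3/4}/2).$$

By Hoeffding's inequality, the coefficients $\binom{N+1}t$ outside this range sum to at most $2^Ne^{-\sqrt N/4}$. Hence, if $|\alpha_t|\le\binom{N+1}t$ and $j\in G$ has a type supported in $B_1\cup\dots\cup B_m$, then
$$\Big|\sum_{t=0}^N\alpha_t\xi_j(t)-\sum_{t\in\mathcal W}\alpha_t\varepsilon_tz_j(t)\Big|\le5N^3\delta2^N\le\Lambda/2.\tag{16}$$

**Step 7: The signs solve the system.**

Suppose $\sum_t\varepsilon_tb(t)\ne0$ for a difference or equation type supported in $B_1\cup\dots\cup B_m$. This sum is an integer. Taking $\alpha_t=w_t$ in (16) gives $|e_N(\xi_j)|\ge\gamma2^N/(2N)$ for at least $V/(2N)$ nodes. Thus
$$\sum_j\mathcal E(\xi_j)\ge VU/(8N^3).$$
Since $\theta\notin\mathcal A_3$, we obtain $\tau_{h_*}\le8N^6/U$, which contradicts (12). By Lemma 2(ii), the signs agree with a solution $\sigma$ on $B_1\cup\dots\cup B_m$.

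**Step 8: The forecast displays the solution.**

Take $\alpha_t=-w_{N+1,t}$ in (16). Lemma 3 and Step 5 give, for $i\in G\cap\mathcal P_a$,
$$\sigma_a\bar\xi_i\ge\Lambda/2,\qquad |\bar x_{ih}|\le e^J\quad(h\ne h_*).$$
Define the matrix $\Gamma(\theta)$ by $\Gamma(\theta)_{ij}=1\{\bar x_i'\bar x_j>0\}$. It agrees with $\Gamma^\sigma$ on all pairs of probes in $G$. The other pairs form a fraction at most $5N^{-1/4}$ of the total. Therefore the sets
$$\mathcal G_\Gamma=\{\theta\in\mathcal G:\ d(\Gamma(\theta),\Gamma)\le N^{-1/5}\}$$
cover $\mathcal G$.

Distinct patterns are at distance at least $m^{-2}>2N^{-1/5}+2/V$. The matrix $\Gamma(\theta)$ depends only on $X$, and changing one node moves it by at most $2/V$. This proves disjointness and (a).

On $\mathcal N_\sigma$, the numbers $\bar x_{iH}-\bar\zeta_i$ and $\bar x_{ih}$, $h<H$, are at most $2^{N+1}V^{-1/4}\le\Lambda/N$ in absolute value. By Lemma 3, $\mathcal N_\sigma\cap\mathcal G\subset\mathcal G_{\Gamma^\sigma}$. Now (6) and (10) give
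$$\frac{\Pi(\mathcal G^c\mid Y)}{\Pi(\mathcal G_{\Gamma^\sigma}\mid Y)}\le\frac{e^{-3VN}}{1-e^{-3VN}}\le e^{-2VN},$$
which is (b).

Finally, neither the likelihood nor $\mathcal G_\Gamma$ involves $X(N+1)$. Given the other parameters, $x_{ih}(N+1)$ is therefore $\mathrm N(\bar x_{ih},v_{N+1}/\tau_h)$ under the posterior. By (12), its standard deviation for $h=h_*$ is at most
$$\gamma2^NN^{7-3k/2}=\Lambda/N^2.$$
By (13), it is at most $e^{J/2}$ for the other coordinates.

Take distinct nodes $i\in G\cap\mathcal P_a$ and $j\in G\cap\mathcal P_b$. With conditional probability at least $1-e^{-N}$, all $2H$ of their coordinates lie within $N$ standard deviations of their means. On that event,
$$\sigma_a\sigma_b\,s_{ij}(N+1)\ge\Lambda^2/16-4He^{2J}-V\ge N.$$
The conditional mean of $|\pi_{ij}(N+1)-\Gamma^\sigma_{ij}|$ is thus at most $2e^{-N}$. Averaging over all pairs bounds the conditional mean of $d(\pi(N+1),\Gamma^\sigma)$ by $5N^{-1/4}+2e^{-N}\le N^{-1/5}$. This proves (c). ∎
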